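\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bD}{\bar\Delta}
\newcommand{\De}{\Delta_\varepsilon}
\newcommand{\HXC}{H_{\mathrm{XC}}}
\newcommand{\Hrep}{H_{\mathrm{rep}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\title{Nearly Instance-Optimal Combinatorial Pure Exploration\\ of Causal Bandits with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial pure exploration of causal bandits, a learner who knows a causal graph must find a nearly best intervention from a given set in few experiments. Xiong and Chen proved a gap-dependent bound for graphs with hidden variables, and a lower bound for parallel graphs. We improve their upper bound in two ways. Our first algorithm is never worse, up to a constant, and can save a factor exponential in the size of the admissible sequences. Our second algorithm shares samples among all interventions and needs no admissible sequence. For every graph and action set, it matches a lower bound that we prove for each instance, up to logarithmic factors and an additive term linear in the inverse gap. This requires the confounded parts of the model to be smooth, which holds for almost every choice of mechanisms. An instrumental-variable example shows that, without smoothness, no algorithm has such a guarantee.
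\end{abstract}

\section{Introduction}

A causal bandit \cite{LLR} is a multi-armed bandit whose arms are interventions on a causal graph. Each experiment reveals all observed variables, so playing one arm gives information about the others. In pure exploration, the learner wants an arm within $\varepsilon$ of the best, with probability $1-\delta$, after as few experiments as possible. The problem is called combinatorial when an arm may set many variables.

For general graphs with hidden variables and action set $A$, Xiong and Chen \cite[Theorem 2]{XC} proved the sample complexity $O(\HXC\log(|A|\HXC/\delta))$, where $\HXC$ is recalled in Section~\ref{sec:model}. Their bound leaves three gaps. It charges $1/(q_a\Delta_a^2)$ observations for an arm $a$ with gap $\Delta_a$, where $q_a$ is always exponentially small in the number of adjustment variables. It uses an interventional sample only for the arm that produced it. And it comes with a lower bound only for parallel graphs.

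We address all three. Theorem~\ref{thm:replay} replaces $\HXC$ by a quantity $\Hrep\le3\HXC$, under the same hypotheses. In $\Hrep$, the factor multiplying $1/\Delta_a^2$ is an inverse propensity, which need not grow with the number of adjustment variables. Theorem~\ref{thm:design} gives the sample complexity
\[
\widetilde O\Big(\Big(\Gamma+\frac{\mathrm{poly}(R,\kappa)}{\max\{\Delta_{\min},\varepsilon\}}\Big)\log\frac{|A|}{\delta}\Big).
\]
Here $\Gamma$ is the value of an optimal design problem that uses every local equality constraint of the model, $R$ is the number of local conditional probabilities, and $\kappa$ measures the smoothness of the confounded parts. Theorem~\ref{thm:lower} shows that $\Omega(\Gamma\log(1/\delta))$ rounds are necessary on the same instance, up to an additive term of the same form. When in-degrees and confounded components are bounded, our bound is polynomial in the size of the graph for every action set, while $\HXC$ can be exponential. Theorem~\ref{thm:iv} shows that instance optimality is impossible without the smoothness assumption.

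These are results on sample complexity, and we do not claim that the second algorithm is computationally efficient. The factor $\log|A|$, also present in \cite{XC}, remains. We do not treat the separate theorem of \cite{XC} on generalized linear models. Proofs are in the appendix.

{\bf Related Work.\ \ }
Simple regret in causal bandits was studied with known interventional laws of the reward's parents in \cite{LLR}, for arbitrary action sets without hidden variables in \cite{Yabe}, and for atomic actions with hidden variables in \cite{Maiti}. Sawarni et al.\ \cite{Sawarni} obtain worst-case bounds with hidden variables by playing interventions outside the action set. Gap-dependent bounds are known for soft interventions at one node \cite{Sen}, and for atomic actions on an unknown graph \cite{FXC}, which builds on \cite{XC}. Abouei et al.\ \cite{Abouei} attain the instance-wise optimum as $\delta\to0$ on the graph $X\to Z\to Y$. Wei et al.\ \cite{Wei} study instance-dependent cumulative regret with confounders. In tabular reinforcement learning, Narang et al.\ \cite{Narang} estimate differences between policies by optimal design, with an additive term of order $\varepsilon^{-5/3}$, and a local-variance approximation of the lower bound appears in \cite{Ask}. We know of no earlier matching instance-wise bounds at finite $\delta$ for general causal graphs with hidden variables.

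Several of our tools are borrowed. Replaying logged data from queues is due to Mandel et al.\ \cite{Mandel}, and interleaving observation with LUCB \cite{LUCB} is the framework of \cite{XC}. Elimination by optimal design follows \cite{Fiez}. Our scores are efficient influence functions \cite{vdV}, selected by a worst-case bias and variance criterion as in \cite{Donoho}. The localization step adapts reward-free exploration \cite{Menard}, and choosing one action per conditional probability goes back to \cite{Yabe}. The lower bounds use change of measure \cite{KCG}. Theorem~\ref{thm:iv} realizes a hidden informative arm, as in \cite{WF}, through Manski's bound \cite{Manski}.

\section{Model and Preliminaries}\label{sec:model}

{\bf Causal Models.\ \ }
A known directed acyclic graph has hidden variables and binary observed variables $V_1,\dots,V_n=Y$, listed in topological order. The mechanisms, meaning the laws of the nodes given their parents, are unknown. The action set $A$ consists of at least two interventions $do(S=s)$ on observed variables other than $Y$, and it contains the null intervention $do()$. Playing $b\in A$ returns $v\in\{0,1\}^n$ with law $P_b$. Let $\mu_b=P_b(Y=1)$.

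{\bf Combinatorial Pure Exploration.\ \ }
Fix an optimal action $a^*$. For $a\ne a^*$ let $\Delta_a=\mu_{a^*}-\mu_a$, and let $\Delta_{a^*}=\Delta_{\min}=\min_{a\neq a^*}\Delta_a$. Given $\varepsilon\in[0,1)$ and $\delta\in(0,1/2]$, put
\[
\bD_a=\max\{\Delta_a,\varepsilon\},\qquad \De=\max\{\Delta_{\min},\varepsilon\}.
\]
Our complexity bounds assume $\De>0$. An algorithm is \emph{$(\varepsilon,\delta)$-PAC} if, in every model on the graph, it stops and outputs an action with $\mu_a<\mu_{a^*}-\varepsilon$ with probability at most $\delta$.

{\bf Admissible Sequences.\ \ }
Let $a=do(X_1=x_1,\dots,X_k=x_k)$. Sets $Z_1,\dots,Z_k$ of observed variables are \emph{admissible} for $a$ if, for each $l$, two conditions hold. The set $Z_l$ contains no descendant of $X_l,\dots,X_k$. And $(X_{<l},Z_{\le l})$ d-separates $Y$ from $X_l$ once the edges out of $X_l$ and into $X_{l+1},\dots,X_k$ are deleted. We remove repeated variables and write $Z_{k+1}=Y$. For strictly positive models, Pearl and Robins \cite{PR} proved
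\begin{equation}\label{eq:g}
\mu_a=\sum_z Q_a(z)\,\pi_{k+1}(1\mid z),\qquad Q_a(z)=\prod_{l=1}^k\pi_l(z_l\mid z_{<l}),
\end{equation}
where $\pi_l(\cdot\mid z_{<l})$ is the observational law of $Z_l$ given $Z_{<l}=z_{<l}$ and $X_{<l}=x_{<l}$. Every model is a limit of strictly positive ones. Passing to a subsequence along which the kernels converge, we see that \eqref{eq:g} holds in every model, for some kernels $\pi_l$ that agree with the observational conditionals wherever those are defined.

Let $q_{a,z}=P_{do()}(X_{\le k}=x_{\le k},Z_{\le k}=z)$ and $q_a=\min_zq_{a,z}$. Set $q_a=0$ if no admissible sequence is supplied for $a$. For $do()$ we have $k=0$ and $q_a=1$. Sort the actions by increasing $q_a\max\{\Delta_a,\varepsilon/2\}^2$, and let $H_r$ be the sum of $\max\{\Delta_a,\varepsilon/2\}^{-2}$ over the first $r$ of them. The complexity of \cite{XC} is $\HXC=H_m$, where $m$ is the least $r\ge1$ such that at most $r$ actions have $q_a\max\{\Delta_a,\varepsilon/2\}^2<1/H_r$.

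{\bf Districts and Rows.\ \ }
For Theorems~\ref{thm:design}--\ref{thm:iv} we take the hidden variables to be root nodes. This loses nothing when their ranges are unrestricted \cite{Evans}. Link two observed variables if they share a hidden parent. The connected components are the \emph{districts}, and a district with at least two variables is \emph{confounded}.

Suppose $b$ does not set $V_i$. Let $C$ be the component of $V_i$ in the link graph restricted to those of $V_1,\dots,V_i$ that $b$ does not set. Since hidden roots are independent, $P_b(v_{\le i})$ factorizes over such components \cite{TP}, and
\begin{equation}\label{eq:row}
P_b(v_i\mid v_{<i})=\frac{F_C(v)}{\sum_{v_i}F_C(v)},\qquad F_C(v)=\E_U\prod_{V_j\in C}P(v_j\mid \mathrm{pa}_j,U).
\end{equation}
The right side is determined by $C$ and the values of $C$ and its observed parents. We call these data, with $v_i$ omitted, a \emph{row} $r$ of node $i$. Let $\theta_r$ be the value of \eqref{eq:row} at $v_i=1$; any value in $[0,1]$ is allowed if the denominator vanishes. Let $R\ge n$ be the number of rows arising from actions in $A$. If in-degrees and district sizes are at most $d$, then $R\le n2^{d(d+2)}$.

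Thus $P_b=P_b^\theta$ draws each variable not set by $b$, in order, from the Bernoulli law of its current row. Let $\Theta\subseteq[0,1]^R$ be the set of vectors generated by the graph. Districts have separate mechanisms, so $\Theta=\prod_D\Theta_D$, and $\Theta_D$ is a full cube if $D$ is unconfounded. We regard $\mu_b(\theta)$ as a polynomial on $[0,1]^R$.

From now on $\theta$ is the true vector, $\sigma_r^2=\theta_r(1-\theta_r)$, and $p_b(r)$ is the probability that playing $b$ uses row $r$. A \emph{design} $\eta$ is a probability distribution on $A$. We write $p_\eta=\sum_b\eta_bp_b$, and $\E^{\theta'}_\eta$ for expectation over $b\sim\eta$ and $v\sim P_b^{\theta'}$. Let $h^2(P,P')=\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$, where a number in $[0,1]$ stands for its Bernoulli law. Recall that $\mathrm{TV}\le h$ and $h^2\le\KL$. Finally, let $\rho(\theta',\theta'')=\max_{b\in A}h^2(P_b^{\theta'},P_b^{\theta''})$.

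\section{Two Gap-Dependent Complexity Measures}

Our first measure refines $\HXC$.

\begin{definition}[Replay complexity]
For $x\in(0,1]$, let
\[
t_a(x)=\min_{\cZ}\ \max_{z\in\cZ}\Big(\frac{Q_a(z)}{q_{a,z}}\cdot\frac1{x^2}+\frac1{q_{a,z}}\Big),
\]
where $\cZ$ ranges over sets of values $z$ with $q_{a,z}>0$ such that $Q_a(\cZ)\ge1-x/8$. Put $t_a(x)=\infty$ if there is no such set or no admissible sequence. Define
\[
\Hrep=\min_{B\subseteq A}\Big\{\sum_{a\in B}\bD_a^{-2}+\max_{a\notin B}t_a(\bD_a)\Big\},\qquad\max\emptyset=0.
\]
\end{definition}

The ratio $q_{a,z}/Q_a(z)$ is the product of the propensities $P(X_l=x_l\mid z_{\le l},x_{<l})$. The probability of $z$ itself therefore no longer affects the coefficient of $1/x^2$, and rare values of $z$ may be discarded.

\begin{lemma}\label{lem:dom}
$\Hrep\le3\HXC$ on every instance.
\end{lemma}

The second measure depends on the directions in which the model can move. Hidden variables constrain these directions; the front-door formula is one such constraint. Below, $\|\cdot\|$ is the Euclidean norm.

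\begin{assumption}[Smoothness]\label{ass}
There is $\kappa\ge1$ such that every confounded district $D$ has a linear space $W_D$ of vectors indexed by its rows, with:
\begin{itemize}
\item[(S1)] $\mathrm{dist}(\theta_D'-\theta_D,W_D)\le\kappa\|\theta_D'-\theta_D\|^2$ for all $\theta'_D\in\Theta_D$;
\item[(S2)] for every $x\in W_D$, some point of $\Theta_D$ is within $\kappa\|x\|^2$ of $\theta_D+x$;
\item[(S3)] $\sigma_r^2\ge1/\kappa$ and $\max_bp_b(r)\ge1/\kappa$ for every row $r$ of $D$.
\end{itemize}
\end{assumption}

No condition is placed on the rows of unconfounded variables, so the assumption is empty when there are no hidden variables. Appendix~\ref{app:smooth} shows that it holds for almost all mechanisms, and that $\kappa$ need not grow with $n$. For an unconfounded district, let $W_D$ consist of all vectors that vanish on the rows with $\sigma_r=0$. Let $W=\bigoplus_DW_D$.

\begin{definition}[Design complexity]
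Let $g_a=\nabla(\mu_a-\mu_{a^*})(\theta)$ and $\|x\|_\eta^2=\sum_{r:\sigma_r>0}p_\eta(r)x_r^2/\sigma_r^2$. Define
\[
\cV_a(\eta)=\sup\{\langle g_a,x\rangle^2:x\in W,\ \|x\|_\eta\le1\},\qquad
\Gamma=\inf_\eta\max_{a\in A}\frac{\cV_a(\eta)}{\bD_a^2}.
\]
\end{definition}

The form $\|\cdot\|_\eta^2$ is the Fisher information of one round, so $\cV_a(\eta)$ is the Cram\'er--Rao bound for the gap of $a$. Without hidden variables it equals $\sum_rg_{a,r}^2\sigma_r^2/p_\eta(r)$.

For each row choose an action maximizing $p_b(r)$, and let $\eta_0$ be the average of these $R$ point masses. Then
\begin{equation}\label{eq:cover}
p_b(r)\le R\,p_{\eta_0}(r)\quad\text{for all }b,r.
\end{equation}

\begin{lemma}\label{lem:worst}
$\cV_a(\eta_0)\le R$ for all $a$. Hence $\Gamma\le R/\De^2$.
\end{lemma}

\section{Combinatorial Pure Exploration by Replay}

Our first algorithm uses observations to simulate the process in \eqref{eq:g}. Fix an action $a$ with an admissible sequence, $t$ observations of $do()$, and an integer $u\ge1$. Consider the tree of prefixes $z_{\le l}$, $0\le l\le k$. The \emph{queue} at $z_{\le l}$ lists, in time order, the values of $Z_{l+1}$ in the observations that have $Z_{\le l}=z_{\le l}$ and $X_{\le l}=x_{\le l}$.

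Place $u$ numbered tokens at the root. For $l=0,\dots,k$, the tokens at each node of depth $l$ take successive entries of its queue, in numerical order, and move accordingly. A token that finds the queue empty is \emph{lost}. If $u_1$ tokens finish with $Y=1$ and $u_\bot$ are lost, set
\[
I_a(t,u)=\Big[\frac{u_1}u-\beta_{t,u},\ \frac{u_1+u_\bot}u+\beta_{t,u}\Big],\qquad
\beta_{t,u}=\sqrt{\frac{\Lambda_t}{2u}},\qquad\Lambda_t=\ln\frac{16|A|t^3}\delta .
\]
The queues are rebuilt for each $(a,t,u)$.

\begin{algorithm}[ht]
\caption{CPE-Replay}\label{alg:replay}
\begin{algorithmic}[1]
\STATE Set $[L_a,U_a]=[0,1]$ for all $a\in A$.
\FOR{$t=1,2,\dots$}
\STATE Let $a_1,a_2$ have the largest and second largest $U_a$. If $U_{a_2}\le L_{a_1}+\varepsilon$, return $a_1$.
\STATE Play $do()$ to obtain the $t$-th observation. For every $a$ with an admissible sequence and every $u\le t$, intersect $[L_a,U_a]$ with $I_a(t,u)$.
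\STATE Play each $a\in\{a_1,a_2\}$. If this line has now played $a$ a total of $N$ times, with mean reward $\hat\mu_a$, intersect $[L_a,U_a]$ with $[\hat\mu_a-\beta_{t,N},\hat\mu_a+\beta_{t,N}]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:replay}
On every causal graph, with or without hidden variables, CPE-Replay is $(\varepsilon,\delta)$-PAC. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal action after
\[
O\Big(\Hrep\log\frac{|A|\Hrep}\delta\Big)\quad\text{rounds.}
\]
\end{theorem}

By Lemma~\ref{lem:dom}, this implies the bound of \cite[Theorem 2]{XC}. The point of the proof is that the tokens are exact independent draws from \eqref{eq:g}, with the lost ones censored. A node therefore needs only as many observations as it receives tokens.

\section{Combinatorial Pure Exploration by Optimal Design}

\subsection{The Algorithm}

The second algorithm first confines the model to a small set $\cC$. It then looks for a design and for estimators of the gaps whose bias and variance are small throughout $\cC$. It needs to know neither $\kappa$ nor $W$.

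The subroutine $\mathrm{Localize}(m,\delta')$ starts from $\cC=\Theta$ and runs for $m$ rounds. In each round it plays an action $b$ maximizing $\sup_{\theta',\theta''\in\cC}h^2(P_b^{\theta'},P_b^{\theta''})$, with $\sup\emptyset=0$. It updates the number $N_r$ of uses of each row in this call and the empirical mean $\hat\theta_r$ of that row. It then deletes from $\cC$ every $\theta'$ for which some row has $N_rh^2(\hat\theta_r,\theta_r')>\ln(4Rm/\delta')$. At the end it returns $\cC$.

\begin{algorithm}[ht]
\caption{CPE-Design}\label{alg:design}
\begin{algorithmic}[1]
\STATE Set $A_1=A$.
\FOR{$\ell=1,2,\dots$, with $\alpha=2^{-\ell}$}
\FOR{$j=1,2,\dots$}
\STATE Set $\delta'=\delta/(8\ell^2j^2)$, $\nu=\lceil8\ln(|A|^2/\delta')\rceil$, $s=2^j$ and $\cC=\mathrm{Localize}(\nu s,\delta')$.
\STATE Leave the inner loop if there are a design $\eta$ and functions $\varphi_{a,a'}(b,v)$, for $a,a'\in A_\ell$, such that for all $\theta'\in\cC$,
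\begin{equation}\label{eq:cert}
\big|\E^{\theta'}_\eta\varphi_{a,a'}-\mu_a(\theta')+\mu_{a'}(\theta')\big|\le\frac\alpha4,\qquad
\Var^{\theta'}_\eta\varphi_{a,a'}\le\frac{s\alpha^2}{64}.
\end{equation}
\ENDFOR
\STATE Play $\nu$ batches of $s$ independent actions from $\eta$. Let $\hat\Delta_{a,a'}$ be the median of the batch means of $\varphi_{a,a'}$.
\STATE Set $A_{\ell+1}=\{a'\in A_\ell:\hat\Delta_{a,a'}\le\alpha/2\text{ for all }a\in A_\ell\}$.
\STATE If $|A_{\ell+1}|\le1$ or $\alpha\le\varepsilon$, return a member of $A_{\ell+1}$ (any action if it is empty).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $K=400R^4\kappa^4$. If no district is confounded, take instead $\kappa=1$ and $K=400n^2R$. Put
\[
\Lambda=\ln\frac{|A|\ln(4R\kappa/\De)}{\delta}.
\]
The notation $\widetilde O$ hides powers of $\log(2R\kappa\Lambda/\De)$. All implied constants are absolute.

\begin{theorem}\label{thm:design}
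For every graph and action set, CPE-Design is $(\varepsilon,\delta)$-PAC. Under Assumption~\ref{ass}, with probability at least $1-\delta$ it returns an $\varepsilon$-optimal action after
\[
O\Big(\Gamma\Lambda\log\frac2\De\Big)+\widetilde O\Big(\frac{nRK\Lambda}{\De}\Big)\quad\text{rounds.}
\]
On every model, even one violating Assumption~\ref{ass}, this also holds with $(\Gamma,K,\kappa)$ replaced by $(R/\De^2,\,400n^2R,\,1)$.
\end{theorem}

The additive term is linear in $1/\De$ because the bias of an efficient score is quadratic in the Hellinger distance. Accuracy $\alpha$ therefore requires only that $\cC$ have squared diameter about $\alpha/K$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\delta\le2^{-8}$, and let $\theta$ satisfy Assumption~\ref{ass}. If an $(\varepsilon,\delta)$-PAC algorithm stops within $T$ rounds with probability at least $1/2$ on $\theta$, then
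\[
\Gamma\le512\max\Big\{\frac{8T}{\ln(1/\delta)},\ \frac K\De\Big\}.
\]
\end{theorem}

Let $T^*(\theta)$ be the least such $T$ over all $(\varepsilon,\delta)$-PAC algorithms, including those tailored to $\theta$. By Markov's inequality, it is at most twice the expected sample complexity of any of them. Substituting Theorem~\ref{thm:lower} into Theorem~\ref{thm:design} gives the following.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:lower}, with probability at least $1-\delta$, CPE-Design uses
\[
O\Big(T^*(\theta)\,\frac{\Lambda}{\ln(1/\delta)}\log\frac2\De\Big)+\widetilde O\Big(\frac{nRK\Lambda}\De\Big)\quad\text{rounds.}
\]
\end{corollary}

Without hidden variables this covers every instance. With hidden variables, some instances must be excluded.

\begin{theorem}\label{thm:iv}
Let $\varepsilon=0$ and $\delta=2^{-8}$. Let $N\ge4$ be a power of two, and let $0<x\le1/N$. There is a graph with one hidden variable, $n=3\log_2N+1$ and $|A|=N^2+N+1$, and there are models $\theta^1,\dots,\theta^{N^2}$ on it with $\Delta_{\min}=x/N$, such that:
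\begin{itemize}
\item[(i)] $T^*(\theta^j)=O(Nx^{-2}\log N)$ for every $j$;
\item[(ii)] every $(\varepsilon,\delta)$-PAC algorithm uses more than $N^2x^{-2}/1000$ rounds, with probability greater than $1/2$, on some $\theta^j$.
\end{itemize}
\end{theorem}

Here $R$ is polynomial in $N$. Taking $x=N^{-C}$ for large $C$ shows that no algorithm satisfies the bound of Corollary~\ref{cor} on all instances with $K$ polynomial in $R$.

\section{Future Work}

It is open whether the guarantee of Theorem~\ref{thm:design} can be attained efficiently. Its additive term is also exponential in the in-degree, including that of $Y$. Theorem~\ref{thm:replay} has no such term, and an instance-optimal algorithm without it would be valuable. Finally, Theorem~\ref{thm:iv} shows that nonsmooth instances call for a complexity measure that includes the cost of finding an informative action.

\appendix
\section*{Appendix}

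\section{Models Satisfying Assumption~\ref{ass}}\label{app:smooth}

Fix finite ranges for the hidden variables, and consider a district $D$. Each denominator in \eqref{eq:row} is a product of factors $\theta_r$ or $1-\theta_r$ over earlier rows of $D$. So, inside the open cube, $\Theta_D$ coincides with the image of the mechanisms under a rational map $\Phi$.

By standard real algebraic geometry \cite[Chapters 2 and 9]{BCR}, this image is semialgebraic, its dimension is the generic rank of $\Phi$, and it is locally a $C^2$ manifold outside a semialgebraic subset of smaller dimension. The preimage of that subset has empty interior, because $\Phi$ attains its generic rank on a dense open set. Being semialgebraic, the preimage has measure zero.

At all other strictly positive mechanisms, let $W_D$ be the tangent space. Taylor's theorem gives (S1) and (S2) for short vectors, with $\kappa$ locally bounded. For vectors of length at least $1/\kappa$, both conditions are trivial. Condition (S3) holds for some $\kappa$ whenever all mechanisms are strictly positive. Hence Assumption~\ref{ass} holds for Lebesgue-almost every model.

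Now let in-degrees and district sizes be at most $d$, let the hidden ranges be bounded, and let the mechanisms of the observed variables take values in $[\varsigma,1-\varsigma]$. A row specifies at most $d(d+1)$ values, so $\max_bp_b(r)\ge\varsigma^{d(d+1)}$, and $\sigma_r^2\ge\varsigma/2$. There are finitely many types of district, including the choice of rows. If the mechanisms of each type range over a fixed compact set of the good parameters above, then $\kappa$ is bounded independently of $n$ and $|A|$.

\section{Comparison of Sample Complexity}

Alternating the rounds of our two algorithms, each run with $\delta/2$, attains the smaller of the two bounds. We give an example of a strict gain for each. Both use the following consequence of the definition of $\HXC$: either $\HXC\ge(q_a\max\{\Delta_a,\varepsilon/2\}^2)^{-1}$ for some $a\ne do()$, or the sum defining $\HXC$ includes every $a\neq do()$.

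\paragraph{Two-layer graphs.}
In this class from \cite{XC}, take $k$ possibly confounded key variables with uniform joint law. Let them be the parents of $N\ge2^k$ further variables, which have conditional probabilities in $[1/4,3/4]$ and point to $Y$. The actions are $do()$ and the atomic interventions on the second layer, with the key variables as adjustment set. Suppose all gaps are at most $\varepsilon$. Then $q_a\le2^{-k}$ for $a\neq do()$, and
\[
\HXC\ge\frac{2^k}{\varepsilon^2},\qquad \Hrep\le4\Big(\frac1{\varepsilon^2}+2^k\Big).
\]
For $\varepsilon\le2^{-k/2}$ the ratio is at least $2^k/8$.

\paragraph{Large interventions.}
Let in-degrees and district sizes be bounded, and let the mechanisms of the observed variables take values in $[1/3,2/3]$. Let $A$ consist of $do()$ and all assignments to a set of $k=\lfloor n/2\rfloor$ variables. Then $q_a\le(2/3)^k$ for $a\ne do()$, so $\HXC\ge(3/2)^k$ whatever the gaps are. Since $R=O(n)$, Theorem~\ref{thm:design} gives a bound polynomial in $n$ and $1/\De$, without Assumption~\ref{ass}.

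\section{Proofs of the Theorems}

The lemmas stated in this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:replay}}

\begin{lemma}[Replay]\label{lem:replay}
Fix $a,t,u$. The paths of the lost tokens can be completed so that the $u$ paths $(z,y)$ are independent with law $Q_a(z)\pi_{k+1}(y\mid z)$. Moreover, if $tq_{a,z}\ge4uQ_a(z)>0$, then with probability at least $1-2e^{-tq_{a,z}/12}$ no token whose completed path passes through $z$ is lost.
\end{lemma}

\emph{Correctness.} The mean reward of the completed paths lies between $u_1/u$ and $(u_1+u_\bot)/u$. By \eqref{eq:g} and Hoeffding's inequality, $\mu_a\notin I_a(t,u)$ with probability at most $2e^{-\Lambda_t}$. The same bound holds for the direct interval built from the first $N$ plays of $a$. A union bound over $a$, $t$ and $u,N\le t$ shows that all intervals are valid with probability at least $1-\delta/2$. On this event, stopping implies $\mu_{a_1}\ge U_{a_2}-\varepsilon\ge\mu_a-\varepsilon$ for every $a\ne a_1$.

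\emph{Stopping.} Write $\omega_a=U_a-L_a$, and call $a$ \emph{resolved} if $\omega_a<\bD_a/2$. We claim that the algorithm stops when the intervals are valid and $a_1,a_2$ are both resolved. If $a_1\ne a^*$, then $U_{a_1}\ge\mu_{a^*}$ gives $\Delta_{a_1}\le\omega_{a_1}<\bD_{a_1}/2$. Thus $\bD_{a_1}=\varepsilon$, and $U_{a_2}\le U_{a_1}\le L_{a_1}+\varepsilon$. If $a_1=a^*$, then $\bD_{a_1}\le\bD_{a_2}$, so
\[
U_{a_2}-L_{a_1}\le-\Delta_{a_2}+\omega_{a_1}+\omega_{a_2}\le\bD_{a_2}-\Delta_{a_2}\le\varepsilon.
\]

\emph{Actions resolved by replay.} Let $B$ attain the minimum defining $\Hrep$, and let $t_0$ be the least positive integer with $t_0\ge516\Hrep\Lambda_{t_0}$. Fix $a\notin B$, let $\cZ$ attain $t_a(\bD_a)$, and put $u=\lceil128\Lambda_{t_0}/\bD_a^2\rceil$. Then $\beta_{t_0,u}\le\bD_a/16$. Every $z\in\cZ$ satisfies
\[
t_0q_{a,z}\ge516\Lambda_{t_0}\big(Q_a(z)/\bD_a^2+1\big)\ge4uQ_a(z)+12\Lambda_{t_0}.
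\]
This implies $|\cZ|\le t_0$, and also $u\le t_0$ because $Q_a(z)\ge q_{a,z}$.

By Lemma~\ref{lem:replay} and Hoeffding's inequality, except with probability $(2t_0+1)e^{-\Lambda_{t_0}}$, no path through $\cZ$ is lost and the fraction of paths outside $\cZ$ is at most $\bD_a/8+\bD_a/16$. Then $I_a(t_0,u)$ has width at most $5\bD_a/16$. So, with probability at least $1-3\delta/16$, every $a\notin B$ is resolved from iteration $t_0$ on.

\emph{The remaining actions.} Suppose iteration $t>t_0$ is completed. Each iteration in $(t_0,t]$ plays an unresolved action $a$, which must lie in $B$. Being unresolved, it has been played directly at most $8\Lambda_t/\bD_a^2$ times before. Hence
\[
t\le t_0+9\Lambda_t\sum_{a\in B}\bD_a^{-2}\le t_0+9\Hrep\Lambda_t .
\]
It follows that $t=O(\Hrep\log(|A|\Hrep/\delta))$. Each iteration takes three rounds. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

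\begin{lemma}[Localization]\label{lem:loc}
With probability at least $1-\delta'$, the output $\cC$ of $\mathrm{Localize}(m,\delta')$ contains $\theta$, and every $\theta'\in\cC$ satisfies
\[
\rho(\theta,\theta')\le\frac{32nR(3+\ln m)\ln(4Rm/\delta')}m .
\]
\end{lemma}

\begin{lemma}[Scores]\label{lem:score}
Let Assumption~\ref{ass} hold, let $\eta\ge\eta_0/2$ coordinatewise, and let $a\in A$. Write $\cV=\cV_a(\eta)$ and $f_a=\mu_a-\mu_{a^*}$. There are a function $\psi_a(b,v)$ and a vector $x\in W$ such that:
\begin{itemize}
\item[(a)] $|\psi_a|\le K$ and $\E^\theta_\eta\psi_a^2=\langle g_a,x\rangle=\cV$;
\item[(b)] $|\E_\eta^{\theta'}\psi_a-f_a(\theta')+f_a(\theta)|\le K\rho(\theta,\theta')$ for all $\theta'\in\Theta$;
\item[(c)] for $|\lambda|\le1/K$ there is $\theta^\lambda\in\Theta$ with
\[
\sum_b\eta_b\KL(P_b^\theta\|P_b^{\theta^\lambda})\le16\lambda^2\cV,\qquad
\max_b|\mu_b(\theta^\lambda)-\mu_b(\theta)-\lambda\langle\nabla\mu_b(\theta),x\rangle|\le K\lambda^2\cV.
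\]
\end{itemize}
Parts (a) and (b) also hold without Assumption~\ref{ass}, with $K=400n^2R$, if $W$ is defined as though every district were unconfounded.
\end{lemma}

\emph{Correctness.} Condition on the history before the batches of a phase, and suppose $\theta\in\cC$. By \eqref{eq:cert} and Chebyshev's inequality, a batch mean differs from $\mu_a-\mu_{a'}$ by more than $\alpha/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu/8}\le\delta'/|A|^2$. Since $\sum_{\ell,j}2\delta'<\delta$, with probability at least $1-\delta$ all calls to Localize succeed and all medians are accurate to $\alpha/2$.

We work on this event. Then $a^*$ is never removed, and every $a\in A_{\ell+1}$ has $\mu_{a^*}-\mu_a\le2^{-\ell}$. Any output is therefore $\varepsilon$-optimal.

\emph{Length of a phase.} If phase $\ell$ is run, then $\varepsilon<2\alpha$ and $|A_\ell|\ge2$. Hence $\De\le\bD_a\le2\alpha$ for all $a\in A_\ell$, and $\ell\le\log_2(2/\De)$.

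Choose $\eta_1$ with $\max_a\cV_a(\eta_1)/\bD_a^2\le\Gamma+1$, and let $\eta=(\eta_0+\eta_1)/2$. For $a\in A_\ell$,
\[
\cV_a(\eta)\le2\cV_a(\eta_1)\le8(\Gamma+1)\alpha^2.
\]
Set $\varphi_{a,a'}=\mu_a(\theta)-\mu_{a'}(\theta)+\psi_a-\psi_{a'}$. These functions depend on the unknown $\theta$, which is harmless: we use them only to show that \eqref{eq:cert} is feasible.

Suppose $\rho(\theta,\theta')\le\alpha/(8K)$ for all $\theta'\in\cC$. The bias condition then follows from Lemma~\ref{lem:score}(b). For the variance, the pointwise inequality $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ gives
\[
\Var_\eta^{\theta'}\varphi_{a,a'}\le2\E_\eta^\theta(\psi_a-\psi_{a'})^2+8K^2\rho(\theta,\theta')\le64(\Gamma+1)\alpha^2+K\alpha .
\]
So \eqref{eq:cert} holds if $s\ge4096(\Gamma+1)+64K/\alpha$.

Since $\ln(1/\delta')\le\nu$, Lemma~\ref{lem:loc} gives $\rho(\theta,\theta')=O(nR\ln^2(4R\nu s)/s)$ on $\cC$. The inner loop therefore ends with $s=O(\Gamma)+\widetilde O(nRK/\alpha)$. By Lemma~\ref{lem:worst}, up to that point $j=O(\log(2R\kappa\Lambda/\De))$, so $\nu=O(\Lambda)$. As $s$ doubles, the phase takes $O(\Gamma\Lambda)+\widetilde O(nRK\Lambda/\alpha)$ rounds. Summing over $\ell\le\log_2(2/\De)$ proves the bound.

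For the last assertion of the theorem, use the last sentence of Lemma~\ref{lem:score}. The proof of Lemma~\ref{lem:worst} applies to that choice of $W$ too. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Cut the algorithm off after $T$ rounds, and let $N_b$ be the expected number of plays of $b$ under $\theta$. Choose a design $\eta_1$ with $N_b\le T\eta_{1,b}$ for all $b$. Put
\[
\eta=\frac{\eta_0+\eta_1}2,\qquad L=\frac18\ln\frac1\delta,\qquad T'=\max\Big\{\frac TL,\frac K\De\Big\}.
\]
It suffices to show that $\cV_a(\eta)\le512T'\bD_a^2$ for every $a$. Suppose $\cV=\cV_a(\eta)$ is larger for some $a$, and set $\lambda=4\bD_a/\cV$. Then $\lambda\le1/K$ and $\lambda^2\cV<1/(32T')$. Lemma~\ref{lem:score}(c) gives models $\theta^{\lambda}$ and $\theta^{-\lambda}$, whose linearization errors are at most $K\lambda^2\cV\le\bD_a/32$.

No action $b$ is $\varepsilon$-optimal in both models. Otherwise, add the inequalities
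\[
\mu_b(\theta^\lambda)\ge\mu_a(\theta^\lambda)-\varepsilon,\qquad\mu_b(\theta^{-\lambda})\ge\mu_{a^*}(\theta^{-\lambda})-\varepsilon.
\]
The linear terms for $b$ cancel, and we obtain
\[
2\mu_b(\theta)\ge2\mu_{a^*}(\theta)-\Delta_a+\lambda\langle g_a,x\rangle-2\varepsilon-\bD_a/8 .
\]
Since $\lambda\langle g_a,x\rangle=4\bD_a$, the right side exceeds $2\mu_{a^*}(\theta)$, which is impossible.

Hence, for one of the two models, say $\theta'$, the following event has probability $p\ge1/4$ under $\theta$: the algorithm stops by round $T$ with an output that is not $\varepsilon$-optimal for $\theta'$. Under $\theta'$ this event has probability $p'\le\delta$. The chain rule and data processing for relative entropy give
\[
\sum_bN_b\KL(P_b^\theta\|P_b^{\theta'})\ge\kl(p,p')\ge\frac14\ln\frac1\delta-\ln2\ge L .
\]
But $N_b\le2T\eta_b$, so the left side is at most $32T\lambda^2\cV<T/T'\le L$. This is a contradiction. \qed

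\subsection{Proof of Theorem~\ref{thm:iv}}

\emph{Construction.} Take the graph $Z\to X\to Y$, $X\leftarrow U\to Y$, where $Z\in[N^2]$ and $X\in[N]$ are encoded in bits. The actions are $do()$, all $do(Z=j)$ and all $do(X=i)$.

Let $Z$ be uniform. Let $U=(I,\xi)$, with $I$ uniform on $[N]$ and $\xi$ independent and uniform on $[0,1]$. Only the position of $\xi$ relative to $1/2$ and $1/2\pm x$ will matter, so $U$ may be taken finite. Put $c_1=1/2$ and $c_i=1/2+x$ for $i\ge2$. In model $\theta^j$:
\begin{itemize}
\item $X=I+1\pmod N$ if $Z\ne j$ and $\xi\in(1/2-x,1/2+x]$, and $X=I$ otherwise;
\item $Y=0$ exactly when $X=I$ and $\xi\le c_I$.
\end{itemize}
Define $\theta^0$ by the same rules with $j=0$, a value that $Z$ never takes. For $i\ge2$, obtain $\theta^{0,i}$ from $\theta^0$ by changing $c_i$ to $1/2-x$.

In all these models $\mu_{do(X=i)}=1-c_i/N$, and the other actions have mean at most $3/4$. So $do(X=1)$ is uniquely optimal in $\theta^j$, with $\Delta_{\min}=x/N$, and it is not optimal in $\theta^{0,i}$.

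Suppose $X$ is not set. Given $Z$, it is uniform. The probability of $Y=0$ given $Z$ and $X=i$ is $c_i$ if $Z=j$, and $1/2-x$ otherwise. In $\theta^0$ and $\theta^{0,i}$ it is always $1/2-x$.

\emph{Part (i).} Every model on this graph satisfies
\begin{align*}
P_{do(X=i)}(Y=0)&=\E_UP(Y=0\mid i,U)\\
&\ge\E_U\big[P(X=i\mid j,U)\,P(Y=0\mid i,U)\big]=P_{do(Z=j)}(X=i,Y=0).
\end{align*}
Play $do(Z=j)$ and $do(X=1)$ each $m=\lceil CNx^{-2}\ln N\rceil$ times, and play every other action that does not set $X$ a total of $\lceil C\ln N\rceil$ times. Form Chernoff confidence intervals, with total error $\delta/2$, for the right sides above and for $P_b(Y=0)$ at every action $b$ played. If these certify that $do(X=1)$ is optimal, return it. Otherwise run CPE-Replay with $\delta/2$. This algorithm is $(0,\delta)$-PAC.

Under $\theta^j$ the displayed inequality is an equality. The intervals for the probabilities $c_i/N$ have width $O(\sqrt{\ln N/(Nm)}+\ln N/m)$, which is below $x/(2N)$ for a large constant $C$. The actions that do not set $X$ have gap at least $1/8$. So certification succeeds whenever the intervals are valid. It takes $O((Nx^{-2}+N^2)\log N)=O(Nx^{-2}\log N)$ rounds.

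\emph{Part (ii).} Cut an $(0,\delta)$-PAC algorithm off after $T=\lfloor N^2x^{-2}/1000\rfloor$ rounds, and run it on $\theta^0$. We use $\kl(p,p')\le(p-p')^2/(p'(1-p'))$.

Some $i\ge2$ has at most $T/(N-1)$ expected plays of $do(X=i)$. Only these plays distinguish $\theta^0$ from $\theta^{0,i}$, and each contributes relative entropy at most $22x^2/N$. Likewise, some $j$ has at most $T/N^2$ expected rounds in which $Z=j$ and $X$ is not set. Only these rounds distinguish $\theta^0$ from $\theta^j$, and each contributes at most $22x^2$.

Both totals are at most $0.03$. By Pinsker's inequality, the histories under $\theta^j$ and $\theta^{0,i}$ are within total variation $1/8+1/8$. Under $\theta^j$, the algorithm therefore returns $do(X=1)$ by round $T$ with probability at most $\delta+1/4$. It returns another action with probability at most $\delta$. The sum is less than $1/2$. \qed

\section{Proofs of the Lemmas}\label{app:lemmas}

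\subsection{Proof of Lemma~\ref{lem:dom}}

Let $B=\{a:q_a\max\{\Delta_a,\varepsilon/2\}^2<1/H_m\}$. This is an initial segment of the sorted actions with at most $m$ members, so $\sum_{a\in B}\bD_a^{-2}\le H_m$. For $a\notin B$ we have $q_a>0$. Taking $\cZ$ to be all values gives $t_a(\bD_a)\le2/(q_a\bD_a^2)\le2H_m$. \qed

\subsection{Proof of Lemma~\ref{lem:replay}}

Once a token is lost, continue its path with fresh draws from the kernels $\pi_l$. Reveal the variables of all $t$ observations in the order $Z_1,X_1,\dots,Z_k,X_k,Y$. Condition on everything through $X_l$, and on the first $l$ moves of all tokens. This determines which observations lie in each queue of depth $l$, and which token takes which entry. The entries are conditionally independent, with law $\pi_{l+1}(\cdot\mid z_{\le l})$ at node $z_{\le l}$, and no entry is taken twice. So the next moves are conditionally independent with the required laws. Induction on $l$ proves the first claim.

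Fix $z$. Let $N_l$ be the length of the queue at $z_{\le l}$, and let $M_l$ be the number of completed paths through that node. Then $N_l\sim\mathrm{Bin}(t,q_l)$ and $M_l\sim\mathrm{Bin}(u,Q_l)$, where $q_k=q_{a,z}$ and $Q_k=Q_a(z)$. The ratio $q_l/Q_l$ is the product of the first $l$ propensities, so it is nonincreasing in $l$.

Each count is obtained from the preceding one by independent thinning. Thus $N_lq_k/q_l$ and $M_lQ_k/Q_l$ are martingales in their own filtrations. Doob's inequality, applied to their exponentials, gives the Chernoff bounds of their last terms:
\begin{align*}
\Pr\{\exists l:N_l\le tq_l/2\}&\le e^{-tq_k/8},\\
\Pr\{\exists l:M_lQ_k/Q_l\ge tq_k/2\}&\le2^{-tq_k/2}e^{uQ_k}\le e^{-tq_k/12}.
\end{align*}
Outside these events, $M_l<tq_kQ_l/(2Q_k)\le tq_l/2<N_l$ for every $l$. So no queue on the path to $z$ runs out. \qed

\subsection{A Linearization Lemma}

\begin{lemma}\label{lem:lin}
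Fix $b$ and $\theta'\in[0,1]^R$. Let $h=h(P_b^\theta,P_b^{\theta'})$, and let $s_i^2=\sum_rp_b(r)h^2(\theta_r,\theta_r')$, summed over the rows of node $i$. Then $s_i\le2h$ and $h\le\sum_is_i$. Moreover, for every function $F$ with $|F|\le M$,
\[
\big|\E_b^{\theta'}F-\E_b^\theta F-\langle\nabla_\theta\E_b^\theta F,\theta'-\theta\rangle\big|\le10nMh^2 .
\]
\end{lemma}

\begin{proof}
Write $P=P_b^\theta$ and $P'=P_b^{\theta'}$. Let $P_{<i},P'_{<i}$ be their marginals on the first $i-1$ nodes, and $P_i,P_i'$ their kernels at node $i$. By the triangle inequality and data processing,
\[
s_i=h(P_{<i}P_i,P_{<i}P_i')\le h(P_{<i}P_i,P'_{<i}P_i')+h(P'_{<i}P'_i,P_{<i}P_i')\le2h.
\]
Consider the hybrid laws that use $\theta$ up to node $i$ and $\theta'$ afterwards. Consecutive hybrids are at distance $s_i$, so $h\le\sum_is_i$.

For a node $i$ not set by $b$, let $J_i(v_{<i})$ be the change in the expectation of $F$ when $v_i$ changes from $0$ to $1$ and later nodes follow $\theta$. Then $|J_i|\le2M$. Telescoping over the hybrids that use $\theta'$ first gives
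\begin{equation}\label{eq:tele}
\E_b^{\theta'}F-\E_b^\theta F=\sum_i\sum_{v_{<i}}P'_{<i}(v_{<i})\,(\theta'_r-\theta_r)\,J_i(v_{<i}),
\end{equation}
where $r$ is the current row. The linear part is the same sum with $P_{<i}$ in place of $P'_{<i}$. Now
\[
|P'-P|\le(\sqrt{P'}-\sqrt P)^2+2\sqrt P\,|\sqrt{P'}-\sqrt P|,\qquad|\theta'_r-\theta_r|\le\min\{1,h(\theta_r,\theta_r')\}.
\]
By Cauchy--Schwarz, node $i$ contributes at most $2M(h^2+2hs_i)\le10Mh^2$ to the remainder.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:worst}}

Let $I_r=I_r(b,v)$ indicate that row $r$ is used, and let $i(r)$ be its node. Take $F=Y$ in \eqref{eq:tele}, so that $|J_i|\le1$. Then
\begin{equation}\label{eq:grad}
\partial_r\mu_b=\E_b[I_rJ_{i(r)}],\qquad|\partial_r\mu_b|\le p_b(r).
\end{equation}
The martingale $\E_b[Y\mid v_{\le i}]$ has increments $(v_i-\theta_r)J_i$. By Cauchy--Schwarz and \eqref{eq:cover}, with $0/0=0$,
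\[
\sum_r\frac{(\partial_r\mu_b)^2\sigma_r^2}{p_{\eta_0}(r)}\le R\sum_r\sigma_r^2\,\E_b[I_rJ_{i(r)}^2]=R\,\Var_bY\le\frac R4 .
\]
Applying this to $b=a$ and $b=a^*$ gives $\cV_a(\eta_0)\le\sum_rg_{a,r}^2\sigma_r^2/p_{\eta_0}(r)\le R$. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}

Put $\beta=\ln(4Rm/\delta')$. We may generate the successive outcomes of each row from its own i.i.d.\ Bernoulli sequence. For the mean $\hat\theta_r$ of the first $N$ of them, Chernoff's bound gives $\Pr\{N\kl(\hat\theta_r,\theta_r)>\beta\}\le2e^{-\beta}$. A union bound over $r$ and $N\le m$ shows that $\theta$ is never deleted, with probability at least $1-\delta'/2$.

On this event, every $\theta'\in\cC$ has $h^2(\theta_r,\theta_r')\le4\min\{1,\beta/N_r\}$. Let $\xi_t\in[0,n]$ be the sum of $\min\{1,\beta/N_r\}$ over the rows used in round $t$, with the counts taken before that round. Let $d_t$ be the supremum of $\rho$ on $\cC\times\cC$ before round $t$. By the choice of the action $b_t$, the triangle inequality and Lemma~\ref{lem:lin},
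\[
d_t\le16n\sum_rp_{b_t}(r)\min\{1,\beta/N_r\}=16n\,\bar\xi_t,\qquad\bar\xi_t=\E[\xi_t\mid\text{past}].
\]
Each use of a row increases its count, so $\sum_t\xi_t\le R\beta(2+\ln m)$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_{t'\le t}(\bar\xi_{t'}/2-\xi_{t'})/n)$ is a supermartingale. Thus, with probability at least $1-\delta'/2$,
\[
\sum_t\bar\xi_t\le2\sum_t\xi_t+2n\ln(2/\delta')\le2R\beta(3+\ln m).
\]
The sets $\cC$ decrease, so the final supremum of $\rho$ is at most $m^{-1}\sum_td_t\le32nR\beta(3+\ln m)/m$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Write $g=g_a$. By \eqref{eq:cover} and \eqref{eq:grad}, $p_b(r)\le2Rp_\eta(r)$ and $|g_r|\le\min\{2,4Rp_\eta(r)\}$.

\emph{Construction.} On the rows of unconfounded districts, put $w_r=g_r/p_\eta(r)$, with $0/0=0$, and $x_r=\sigma_r^2w_r$. Then $|w_r|\le4R$.

On a confounded district $D$, condition (S3) gives
\begin{equation}\label{eq:norms}
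\|y\|^2/(2R\kappa)\le\|y\|_\eta^2\le\kappa\|y\|^2
\end{equation}
for vectors $y$ supported on its rows. Let $x_D\in W_D$ represent the functional $y\mapsto\langle g,y\rangle$ on $W_D$ in the inner product of $\|\cdot\|_\eta$, and put $w_r=x_r/\sigma_r^2$. From $\|x_D\|_\eta^2=\langle g,x_D\rangle\le2\sqrt R\|x_D\|$ and \eqref{eq:norms}, we get
\begin{equation}\label{eq:xbound}
\|x_D\|\le4R^{3/2}\kappa,\qquad\|x_D\|_\eta\le3R\sqrt\kappa.
\end{equation}

Thus $|w_r|\le M$ for every row, where $M=4R^2\kappa^2$ in general and $M=4R$ if no district is confounded. Let $\zeta_r=p_\eta(r)w_r-g_r$. By construction, $\zeta$ vanishes on unconfounded districts, and $\zeta_D$ is Euclidean-orthogonal to $W_D$ on confounded ones. Define
\[
\psi_a(b,v)=\sum_rw_r\,I_r(b,v)\,(v_{i(r)}-\theta_r).
\]

\emph{Part (a).} At most $n$ rows are used in a round, so $|\psi_a|\le nM\le K$. The summands are orthogonal under $\theta$, so $\E_\eta^\theta\psi_a^2=\sum_rp_\eta(r)w_r^2\sigma_r^2=\|x\|_\eta^2$. Since $x$ represents $\langle g,\cdot\rangle$ on $W$, this equals both $\langle g,x\rangle$ and $\cV$.

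\emph{Part (b).} We have $\E_\eta^{\theta'}\psi_a=\sum_rw_r(\theta_r'-\theta_r)\,\E_\eta^{\theta'}I_r$. As a function of $\theta'$, this vanishes at $\theta$ and has gradient $g+\zeta$ there. Write $\rho=\rho(\theta,\theta')$. Apply Lemma~\ref{lem:lin} to $\psi_a(b,\cdot)$ for each $b$, and to $Y$ under $a$ and $a^*$. This gives
\[
|\E_\eta^{\theta'}\psi_a-f_a(\theta')+f_a(\theta)|\le|\langle\zeta,\theta'-\theta\rangle|+10n(nM+2)\rho .
\]
On the rows of confounded districts, (S3) and $s_i\le2h$ give $(\theta_r'-\theta_r)^2\le4\kappa\rho$. By (S1) and orthogonality,
\[
|\langle\zeta,\theta'-\theta\rangle|\le\kappa\sum_{D\text{ confounded}}\|\zeta_D\|\,\|\theta_D'-\theta_D\|^2\le4R^{3/2}\kappa^2(M+2)\rho .
\]
The total is at most $84R^4\kappa^4\rho$. If no district is confounded, then $\zeta=0$ and the total is at most $60n^2R\rho$. This proves (b).

For unconfounded districts, the proofs of (a) and (b) used nothing about $\Theta_D$. Treating every district in that way proves the last sentence of the lemma.

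\emph{Part (c).} Set $\theta^\lambda=\theta+\lambda x+y$, with $y=0$ on unconfounded districts. On a confounded district, use (S2) to choose $y_D$ such that $\theta_D^\lambda\in\Theta_D$ and
\[
\|y_D\|\le\kappa\lambda^2\|x_D\|^2\le2R\kappa^2\lambda^2\|x_D\|_\eta^2 .
\]
Since $|\lambda|\le1/K$, the bounds \eqref{eq:norms} and \eqref{eq:xbound} give
\[
\|y_D\|\le16R^3\kappa^3/K^2\le1/(4\kappa),\qquad
\|y_D\|_\eta\le6R^2\kappa^3\lambda^2\|x_D\|_\eta\le|\lambda|\,\|x_D\|_\eta .
\]
Also $|\lambda x_r|\le\sigma_r^2M/K\le\sigma_r^2/4$. Hence $|\theta_r^\lambda-\theta_r|\le\sigma_r^2/2$ on every row. It follows that $\theta^\lambda\in\Theta$ and $\theta_r^\lambda(1-\theta_r^\lambda)\ge\sigma_r^2/4$. The chain rule now gives
\[
\KL(P_b^\theta\|P_b^{\theta^\lambda})=\sum_rp_b(r)\kl(\theta_r,\theta_r^\lambda)\le4\sum_{r:\sigma_r>0}p_b(r)\frac{(\theta_r^\lambda-\theta_r)^2}{\sigma_r^2}.
\]
The average over $b\sim\eta$ is at most $4\|\lambda x+y\|_\eta^2\le16\lambda^2\cV$, which is the first claim.

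Since $p_b\le2Rp_\eta$, we also have $\rho(\theta,\theta^\lambda)\le32R\lambda^2\cV$. By Lemma~\ref{lem:lin} and \eqref{eq:grad}, the linearization error of each $\mu_b$ is at most
\[
320nR\lambda^2\cV+\sqrt R\sum_D\|y_D\|\le(320nR+2R^{3/2}\kappa^2)\lambda^2\cV\le K\lambda^2\cV,
\]
where the second summand is absent if no district is confounded. \qed

\end{document}
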